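# Oracle separation of the latent components of a Gaussian Kronecker sum, without condition number bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kronecker sum covariance describes a data matrix as the sum of a component that is dependent only over time and a component that is dependent only over trials. We ask how well the components themselves can be recovered when their covariances are unknown, compared with an oracle that knows them. We consider Gaussian arrays of any fixed order with nonsingular covariance, and fix the unidentifiable division of white noise by specifying smallest eigenvalues. No restriction is placed on sparsity, rank or condition numbers. Let $\delta$ be the square of the largest dimension divided by the number of observed entries. When $\delta$ is below a constant, an explicit iterative procedure has conditional risk $1+O_P(\sqrt\delta)$ times the oracle risk, uniformly over all covariances, and no estimator improves on this order. Thus one large cubical three-way array suffices, as does a bounded number of independent square matrices for any fixed accuracy. For one unstructured $n\times n$ matrix, every estimator loses a factor of at least $n/4$ in the worst case. For one matrix with $n$ trials, $m$ time points, trial dependence of known range $q$ and $\log n=o(m)$, the oracle risk is asymptotically attainable exactly when $m/n\to0$ and $q/m\to0$.

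## 1 Introduction

Data in neuroscience, genomics and spatio-temporal modeling often arrive as an array in which each axis carries its own source of variation. Usually one of these sources is of scientific interest and the others obscure it. An additive covariance model is attractive here because it promises a decomposition of the data by source.

Park, Shedden and Zhou (2017) proposed such a decomposition for a study of hawkmoth flight. The torque produced by a moth is recorded at $m$ time points in each of $n$ wing strokes, together with a summary $y$ of neural firing. Following Rudelson and Zhou (2017), they use the errors-in-variables model
$$y=X_0\beta^*+e,\qquad X=X_0+W,\qquad X_0=Z_1A^{1/2},\qquad W=B^{1/2}Z_2, \tag{1}$$
where $Z_1,Z_2$ are independent $n\times m$ matrices with independent standardized entries. The covariance of $X$ is the Kronecker sum $A\otimes I_n+I_m\otimes B$. They argue that the neural signal is concentrated in the temporal component $X_0$, which they interpret as a denoised torque signal.

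Their theory estimates $A^{-1}$ and $B^{-1}$ under sparsity and conditions on both spectra. It does not recover $X_0$, and their data analysis has to rely on a lower bound for the variance that $X_0$ explains. In this paper we study the recovery problem. It is most interesting when $A$ and $B$ are ill-conditioned, as happens for smooth curves and tightly clustered trials, because the components can then be separated with an error far smaller than their size. It is also in this case that Gram matrix estimates fail. One large eigenvalue of $B$ creates a spurious eigenvalue of order $\|B\|_2\,m/n$ in $X^TX/n$, and conversely.

### 1.1 Models and methods

We allow $K\ge2$ modes, of dimensions $d_1,\dots,d_K\ge2$, and $N\ge1$ independent copies. The data form one array $X\in\mathbb R^{d_1\times\cdots\times d_K\times N}$. Put
$$d=\prod_k d_k,\qquad D=Nd,\qquad n_k=D/d_k,$$
so that $n_k$ is the number of fibers along mode $k$. A $d_k\times d_k$ matrix attached to mode $k$ acts on an array by multiplying each of these fibers. Matrices attached to different modes commute. The model is
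$$X=\sum_{k=1}^K U_k,\qquad U_k=A_k^{1/2}Z_k,\qquad \Sigma:=\operatorname{Cov}(X)=\sum_{k=1}^K A_k, \tag{2}$$
where $A_k\succeq0$ and the $Z_k$ are independent standard Gaussian arrays. The Gaussian version of (1) is the case $K=2$, $N=1$, $(d_1,A_1)=(m,A)$ and $(d_2,A_2)=(n,B)$.

If the $A_k$ are known, the best estimator of $U_k$ is the Wiener filter $U_k^\circ=\mathbb E[U_k\mid X]=A_k\Sigma^{-1}X$. Writing $\langle M\rangle$ for the trace of $M$ divided by its dimension, the total oracle risk is
$$R=\sum_k\mathbb E\|U_k^\circ-U_k\|^2=D\sum_{k\ne l}\langle A_kA_l\Sigma^{-1}\rangle . \tag{3}$$
Since $U_k-U_k^\circ$ is independent of $X$, any estimator $\hat U$ has conditional risk
$$L:=\mathbb E\Big[\sum_k\|\hat U_k-U_k\|^2\,\Big|\,X\Big]=R+\sum_k\|\hat U_k-U_k^\circ\|^2. \tag{4}$$
For a randomized estimator we also condition on the randomization.

We seek a bound $L\le(1+\alpha)R$ that holds for all covariances. There is no additive remainder in this requirement, although $R$ may be arbitrarily small relative to $\mathbb E\|X\|^2$. Our method estimates each $A_k$ from a Gram matrix that downweights the strong directions of the other modes. The weights are refined from coarse to fine scales, and the resulting estimates are shrunk and inserted in the Wiener filter.

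### 1.2 Contributions

All results concern the Gaussian model (2) under the normalization (A1) of Section 2.

For unrestricted covariances and small $\delta=\max_kd_k^2/D$, we show that the best uniform ratio $L/R$ is $1+\Theta(\sqrt\delta)$, in probability. The same procedure exploits known independent blocks, such as recording sessions, and remains rate optimal when the largest block in each mode has size at least $\log d$.

We also determine what one matrix can deliver. Without structure, separation of a square matrix can be impossible even if both spectra are known. With arbitrary temporal covariance, trial dependence of range $q$ and $\log n=o(m)$, the oracle risk is attainable exactly when $q\ll m\ll n$.

Section 2 describes the procedure and related work. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary materials.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of an array. For a matrix, $\|\cdot\|_2$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\kappa(\cdot)$ the condition number. A scalar added to a matrix stands for a multiple of the identity, and $M_+$ is the positive part of a symmetric $M$. We write $M\in M_0\pm M_1$ when $-M_1\preceq M-M_0\preceq M_1$. A contraction is a matrix with operator norm at most one. Positive constants $C,c$ depend only on $K$ and may change between lines.

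## 2 Separating the additive Gaussian components

Moving a multiple of the identity from one $A_k$ to another leaves the law of $X$ unchanged, so $K-1$ numbers must be fixed by convention.

**(A1)** $\Sigma\succ0$, and $\lambda_k:=\lambda_{\min}(A_k)$ is known for $k<K$.

The choice $\lambda_k=0$ assigns all white noise to the last component. Every Kronecker sum has exactly one representation of this form. Remark 2 explains why we normalize by smallest eigenvalues and not by traces.

**(A2)** Each $A_k$ is block diagonal for a known partition of its indices, whose largest block has size $\ell_k$.

Condition (A2) is empty when $\ell_k=d_k$. Let $X_{(k)}$ be the $d_k\times n_k$ matrix of fibers along mode $k$. For an operator $P$ on the remaining modes, define
$$\Phi_k(P)=\text{the block diagonal part of }\ n_k^{-1}X_{(k)}PX_{(k)}^T .$$
This map is linear and preserves the order $\preceq$. The procedure has an accuracy parameter $\varepsilon$ and uses a constant $\Gamma$ that depends only on $K$.

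**Algorithm 1: Obtain $\tilde A_1,\dots,\tilde A_K$.** Start from $S_k=0$ and $\beta_k=\|X\|^2/\varepsilon$ for all $k$, and repeat the following round.

**(1)** Set $\sigma=\sum_k\beta_k$, $\mu=\varepsilon\sigma$ and $P_k=(S_k+\beta_k)^{-1}$.

**(2)** For all $k$ compute
$$S_k^+=\Phi_k\Big(\prod_{l\ne k}P_l\Big)\Big/\prod_{l\ne k}\langle P_l\rangle .$$

**(3)** Estimate the scalar biases of these matrices by
$$\hat u_k=\lambda_{\min}(S_k^+)-\lambda_k\quad(k<K),\qquad \hat u_K=(K-1)\frac{\langle S_1^+P_1\rangle}{\langle P_1\rangle}-\sum_{k<K}\hat u_k .$$

**(4)** Replace each $S_k$ by $S_k^+$. Halve every $\beta_k$ for which $\hat u_k+\mu\le\beta_k/\Gamma^2$. If there is none, stop and return $\tilde A_k=S_k^+-\hat u_k$, the number $\mu$, and an index $*$ minimizing $\hat u_k$.

The index $*$ marks a component that dominates the bulk of the spectrum. We inflate its covariance and threshold the others.

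**Algorithm 2: Obtain $\hat U_1,\dots,\hat U_K$.** Set
$$\hat A_*=(\tilde A_*+\mu)_++\mu,\qquad \hat A_k=(\tilde A_k-2\mu)_+\quad(k\ne*),\qquad \hat\Sigma=\sum_k\hat A_k,$$
and return $\hat U_k=\hat A_k\hat\Sigma^{-1}X$. If Algorithm 1 does not stop, we define $\hat U=0$.

Both algorithms use only products along modes and eigendecompositions of $d_k\times d_k$ matrices. Every round uses the same data.

### 2.1 Related work

Rudelson and Zhou (2017), Park, Shedden and Zhou (2017) and Fan et al. (2019) study sparse regression and precision matrix estimation in model (1), starting from a trace-corrected Gram matrix. Their targets are parameters, and their guarantees depend on the spectra.

Recovery of components attached to different modes has mainly been studied under low rank. Examples are the two-way factor models of Yuan et al. (2023) and the slice decompositions that Pellegrino, Stein and Cayco-Gajic (2024) use for neural recordings. The closest recovery guarantee we know is that of Tomioka and Suzuki (2013), for deterministic low-rank components. Their error bound involves the ranks and a spectral bound on each component along the other modes, so it grows with the strongest component. The risk (3) stays bounded as any one component grows.

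Inserting estimated covariances in a Bayes rule is a classical idea (Efron and Morris, 1972), and it is used for component separation by Cardoso et al. (2008). Gavish, Leeb and Romanov (2022) derive optimal shrinkage for a low-rank signal in correlated noise when pure noise samples are available. We have no such samples, and all components may have full rank.

Step (2) is a ridge version of the flip-flop update for Kronecker *product* covariances (Dutilleul, 1999). Franks et al. (2021) obtain estimation bounds free of condition numbers for that model. They use its invariance under invertible transformations of each mode, which Kronecker sums lack. The idea of halving a ridge while maintaining a spectral approximation comes from spectral sparsification (Kapralov et al., 2014). Our lower bound uses spikes at the scale of the transition of Baik, Ben Arous and Péché (2005).

## 3 Theoretical properties

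Theorem 1 is the main result. Its proof is in Section B.

**Theorem 1.** *There are constants $C_0,\Gamma,c_0,C$, depending only on $K$, with the following property. Suppose that model (2) satisfies (A1) and (A2). Let $t\ge\log d$, and suppose that*
$$C_0\max_k\sqrt{\frac{\ell_k+t}{n_k}}\ \le\ \varepsilon\ \le\ c_0 . \tag{5}$$
*Then there is an event $\mathcal B$ of probability at least $1-e^{-t}$ on which Algorithm 1 stops within $C\log(D\kappa(\Sigma))$ rounds, and*
$$\mathbb E\big[(L-R)1_{\mathcal B}\big]\le C\varepsilon R .$$
*Moreover, for every $x\ge1$, with probability at least $1-e^{-t}-e^{-x}$,*
$$L\le(1+Cx\varepsilon)R .$$

The next theorem gives a matching lower bound. Put $\delta=\max_k\ell_k/n_k$.

**Theorem 2.** *Suppose that $n_k\ge64$ for all $k$, and fix the partitions in (A2). For every estimator, which may use $\lambda_1,\dots,\lambda_{K-1}$, there is a model satisfying (A1) and (A2), with $R>0$, under which*
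$$\mathbb P\Big(L\ge\big(1+c\sqrt{\min(\delta,1)}\big)R\Big)\ge\frac14 .$$

If $\ell_k\ge\log d$ for all $k$ and $\delta$ is small, we may take $\varepsilon\asymp\sqrt\delta$ in (5), and the two bounds have the same order. For one unstructured square matrix we have $\delta=1$, and the loss is much larger than a constant.

**Theorem 3.** *Let $K=2$, $N=1$ and $m=n$. Consider the models*
$$A=(n-1)vv^T+I/n,\qquad B=(n-1)uu^T+I/n,\qquad \|u\|=\|v\|=1,$$
*which all have the same spectra and satisfy $\operatorname{tr}A=m$. Each has $R\le4n$, but every estimator has $\sup_{u,v}\mathbb EL\ge n^2$.*

The value $n^2$ is the risk of assigning $X/2$ to each component.

**Remark 1.** The condition number enters Theorem 1 only through the number of rounds. The proof does not pass through an estimate of $\Sigma$ with small relative error in every direction. If all but one of the eigenvalues of $B$ are enormous, then effectively only $N$ rows carry information on $A$. Algorithm 1 stops at a scale $\mu$ below which it does not resolve the covariances, and we show that this costs at most $C\varepsilon R$.

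**Remark 2.** The normalization $\operatorname{tr}A=m$ of Park, Shedden and Zhou (2017) cannot replace (A1). Take $A=\operatorname{diag}(m-(m-1)s,s,\dots,s)$ and $B=(s_0-s)I$, with $s\in\{0,s_0\}$. As $s_0\to0$, the two laws of $X$ merge in total variation, and $R\le2Nns_0$ under both. Yet the two oracles assign the last $m-1$ columns, whose expected energy is $Nn(m-1)s_0$, to different components.

### 3.1 Using replicates or a third mode

Take $\ell_k=d_k$ and $t=\sum_kd_k$ in Theorems 1 and 2.

**Corollary 1.** *Suppose (A1), with the $A_k$ otherwise arbitrary. If $\delta=\max_kd_k^2/D$ is below a constant depending on $K$, then Algorithms 1 and 2 with $\varepsilon\asymp\sqrt\delta$ satisfy*
$$L\le\big(1+O_P(\sqrt\delta)\big)R$$
*uniformly over all covariances. The order $\sqrt\delta$ cannot be improved.*

For one $m\times m\times m$ array, such as neurons by time by trials, the optimal ratio is therefore $1+\Theta(m^{-1/2})$.

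For $N$ independent $n\times m$ matrices with $N\min(m,n)\ge64$, consider a target ratio $1+\alpha$ with $\alpha$ small, to be reached with probability $4/5$. The necessary and sufficient number of copies has order
$$N\asymp\frac1{\alpha^2}\Big(\frac mn+\frac nm\Big).$$
Here each copy has its own $X_0$ and $W$.

### 3.2 Using a single matrix

Theorem 1 applies to one matrix whose trials fall into short independent sessions, each with its own unknown covariance. We can also allow dependence that runs through the whole sequence of trials.

Suppose that $B_{ij}=0$ whenever $|i-j|>q$, for a known $1\le q\le n$. Let $\nu=\lceil(m/q)^{1/3}\rceil$, and draw $o$ uniformly from $\{0,\dots,\nu-1\}$. Cut the sequence of trials after each position $3q(o+j\nu)$, $j\in\mathbb Z$. Run Algorithms 1 and 2 as if the pieces were independent, with $\varepsilon$ equal to the left side of (5) for $\ell_1=m$, $\ell_2=3q\nu$ and $t=\log(mn)$.

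**Theorem 4.** *Let $K=2$ and $N=1$. Suppose (A1), with $A$ otherwise arbitrary and $B$ banded as above. If*
$$\alpha:=\sqrt{m/n}+(q/m)^{1/3}+\sqrt{(\log n)/m}$$
*is below an absolute constant, then $\mathbb E[(L-R)1_{\mathcal B}]\le C\alpha R$ for an event $\mathcal B$ of probability at least $1-1/(mn)$.*

*Consequently, if $m,n\to\infty$ with $\log n=o(m)$, some estimator satisfies $L\le(1+o_P(1))R$ uniformly over this class if and only if $m/n\to0$ and $q/m\to0$.*

## 4 Conclusion

The latent components of a Gaussian Kronecker sum can be recovered almost as well as by an oracle, however ill-conditioned their covariances are. Whether this is possible depends on the shape of the data and the range of dependence. One unstructured square matrix is not enough. Independent copies, a third mode, or many trials with short-range dependence each make it possible.

We have not optimized the constants or assessed the procedure numerically, and we do not know whether the exponent $1/3$ in Theorem 4 is sharp.

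**Table 1. Symbols used in the proofs**

| Symbol | Definition |
|---|---|
| $p_k(b)$ | $\langle b(A_k+b)^{-1}\rangle$ |
| $g_k(b)$ | $\langle A_k(A_k+b)^{-1}\rangle/\langle(A_k+b)^{-1}\rangle$ |
| $\phi(x)$ | $\varepsilon\sqrt x+\varepsilon^2$ |
| $r$ | $\sum_{k\ne*}\langle A_k(A_k+\sigma)^{-1}\rangle$, with the final $\sigma$ |
| $Y$, $B_k$ | $(\Sigma+\mu)^{-1}X$ and $\Sigma-A_k+\mu$, with the final $\mu$ |
| $\Xi$ | $\sum_{k\ne l}\lVert(A_kA_l)^{1/2}\Sigma^{-1}X\rVert^2$, which has mean $R$ |

## Supplementary materials

Section A states three lemmas, and Section B deduces Theorem 1 from them. Section C proves Theorems 2–4. Section D proves the lemmas.

We use the following inequalities of Laurent and Massart (2000). If $\xi\sim\mathcal N(0,V)$ and $s>0$, each of the events
$$\|\xi\|^2>\operatorname{tr}V+2\|V\|_F\sqrt s+2\|V\|_2s,\qquad \|\xi\|^2<\operatorname{tr}V-2\|V\|_F\sqrt s \tag{6}$$
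has probability at most $e^{-s}$.

## A Main lemmas

The algorithms are equivariant under orthogonal changes of basis within blocks and under relabeling of indices. We therefore assume that each $A_k$ is diagonal with nondecreasing entries. The blocks are then subsets of the indices.

For $b>0$ we have $p_k(b)=b/(b+g_k(b))$. Since $p_k$ is nondecreasing, $g_k(b)/b$ is nonincreasing. The function $g_k$ is nondecreasing, because $g_k'(b)=\langle Q^2\rangle/\langle Q\rangle^2-1\ge0$ for $Q=(A_k+b)^{-1}$. In particular, changing $b$ by a factor of at most two changes $p_k$ and $g_k$ by factors of at most two.

Fix a mode $k$ and one of its blocks $J$. For $1\le i\le n_k$, let $\xi_i\in\mathbb R^{K|J|}$ stack the entries in $J$ of the $i$th fibers of $Z_1,\dots,Z_K$. Call a diagonal weight $h=\prod_{l\ne k}f_l(A_l)$ *admissible* if each $f_l:[0,\infty)\to[0,1]$ has intervals as its superlevel sets. Put
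$$G(h)=\frac1{n_k}\sum_ih_i\,\xi_i\xi_i^T .$$

**Lemma 1.** *If $C_0$ is large enough, there is an event $\mathcal B$ of probability at least $1-e^{-t}$ on which $\|X\|^2\ge\max_k\|A_k\|_2$ and, for all $k$, all blocks $J$ and all admissible $h$,*
$$\|G(h)-\langle h\rangle\|_2\le\phi(\langle h\rangle),\qquad\text{and hence}\qquad \|G(h)\|_2\le2(\langle h\rangle+\varepsilon^2). \tag{7}$$

The other two lemmas are deterministic on $\mathcal B$. This is what allows us to reuse the data.

**Lemma 2.** *On $\mathcal B$, Algorithm 1 stops within $C\log(D\kappa(\Sigma))$ rounds, and its output satisfies*
$$\tilde A_k\in A_k\pm(\sqrt\varepsilon A_k+\mu)\ \text{ for all }k,\qquad \tilde A_*\in A_*\pm(C\varepsilon A_*+\mu), \tag{8}$$
$$p_*(b)\le C(b/\sigma+r+\varepsilon)\ \text{ for all }b>0, \tag{9}$$
$$\mu Dr\le C\varepsilon R. \tag{10}$$

**Lemma 3.** *On $\mathcal B$, let $k\ne*$ and $0<s\le1$. Let $F$ be any block diagonal contraction on mode $k$ with rank at most $\rho d_k$. Then*
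$$\|A_k^{1/2}Y\|^2\le CDr,\qquad \|U_k^\circ-A_kY\|^2\le C\mu Dr, \tag{11}$$
$$\|F(sA_k+\mu)^{1/2}Y\|^2\le CD\{r+\rho(r+\varepsilon)\}, \tag{12}$$
$$\|F(sA_k+\mu)^{1/2}B_k^{1/2}Y\|^2\le C\{s\,\Xi+\mu D(r+\rho)\}. \tag{13}$$

## B Proof of Theorem 1

We show that on $\mathcal B$,
$$\sum_k\|\hat U_k-U_k^\circ\|^2\le C(\varepsilon\Xi+\mu Dr)\le C\varepsilon(\Xi+R). \tag{14}$$
The second inequality is (10). Since $\Xi$ is the squared norm of a centered Gaussian vector and has mean $R$, (6) gives $\mathbb P(\Xi>5xR)\le e^{-x}$ for $x\ge1$. The theorem then follows from (4), (14) and Lemma 2.

We repeatedly use the following fact. If $M\succ0$ and $\Delta\in\pm M$, then $\Delta=M^{1/2}FM^{1/2}$ for a contraction $F$. All single-mode matrices below are block diagonal.

**Reduction.** Let $A_k'=A_k$ for $k\ne*$, and $A_*'=A_*+\mu$. Both $(A_k'Y)_k$ and $(U_k^\circ)_k$ sum to $X$, so (11) gives $\sum_k\|A_k'Y-U_k^\circ\|^2\le C\mu Dr$.

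Put $\Delta_k=\hat A_k-A_k'$ and $\hat H_k=\hat A_k\hat\Sigma^{-1}$. From $X=(\hat\Sigma-\sum_l\Delta_l)Y$ we obtain
$$\hat U_k-A_k'Y=(1-\hat H_k)\Delta_kY-\sum_{l\ne k}\hat H_k\Delta_lY .$$
The $\hat H_k$ commute, and $0\preceq\hat H_k\preceq1-\hat H_l$ for $k\ne l$. It is therefore enough to prove
$$\|(1-\hat H_k)\Delta_kY\|^2\le C(\varepsilon\Xi+\mu Dr)\quad\text{for every }k. \tag{15}$$

**Ranks.** Let $\theta=\sqrt\varepsilon\le1/4$ and $k\ne*$. By (8), $\tilde A_k\preceq2A_k+\mu$. For $\tau\ge2\mu$, the fraction of eigenvalues of $\tilde A_k$ above $\tau$ is thus at most the fraction of eigenvalues of $A_k$ above $\tau/4$. The latter is at most $r(1+4\sigma/\tau)$.

Let $\rho_1$ and $\rho_2$ be the fractions of eigenvalues of $\tilde A_k$ above $2\mu$ and $2\mu/\theta$. Then
$$\rho_1\le\min(1,3r/\varepsilon),\qquad \rho_1(r+\varepsilon)\le4r,\qquad \rho_2\le3r/\theta. \tag{16}$$

**Proof of (15) for $k\ne*$.** Let $M=\theta A_k+\mu$. By (8) we have $\tilde A_k\succeq-\mu$, so $\tilde A_k-2\mu\preceq\hat A_k\preceq\tilde A_k+\mu$. It follows that
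$$\Delta_k\in\pm3M,\qquad \hat A_k\preceq2(A_k+\mu),\qquad A_k\preceq2(\tilde A_k+\mu),\qquad M\preceq2\theta\tilde A_k+2\mu .$$
Let $\Pi_0,\Pi_1,\Pi_2$ be the spectral projections of $\tilde A_k$ for $(-\infty,2\mu]$, $(2\mu,2\mu/\theta]$ and $(2\mu/\theta,\infty)$. They commute with $\hat H_k$, and we treat them in turn.

First, $\Pi_0\Delta_k=-\Pi_0A_k$ and $\Pi_0A_k\Pi_0\preceq6\mu$. By (11),
$$\|\Pi_0\Delta_kY\|^2\le6\mu\|A_k^{1/2}Y\|^2\le C\mu Dr .$$

Second, $\Pi_1M\Pi_1\preceq6\mu$. Hence $\Pi_1\Delta_k=C\sqrt\mu\,FM^{1/2}$ for a contraction $F$ of rank at most $\rho_1d_k$. By (12) and (16), $\|\Pi_1\Delta_kY\|^2\le C\mu Dr$.

Third, $\Pi_2M\Pi_2\preceq3\theta\tilde A_k\Pi_2\preceq6\theta\hat A_k\Pi_2$. Inverting $\hat A_k$ on the range of $\Pi_2$, we get $\hat A_k^{-1/2}\Pi_2\Delta_k=C\sqrt\theta\,FM^{1/2}$ for a contraction $F$ of rank at most $\rho_2d_k$. Also $\hat\Sigma-\hat A_k\preceq CB_k$ by (8). Apply the scalar inequality $b/(a+b)\le\sqrt{b/a}$ to the commuting pair $\hat A_k$ and $\hat\Sigma-\hat A_k$. Together with (13) and (16), this gives
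$$\|(1-\hat H_k)\Pi_2\Delta_kY\|^2\le C\theta\|FM^{1/2}B_k^{1/2}Y\|^2\le C\theta\{\theta\Xi+\mu D(r+\rho_2)\}\le C(\varepsilon\Xi+\mu Dr).$$

**Proof of (15) for $k=*$.** Let $M_*=\varepsilon A_*+\mu$. By (8), $\hat A_*=\tilde A_*+2\mu\succeq M_*$ and $\Delta_*\in\pm CM_*$. Hence $\hat A_*^{-1/2}\Delta_*$ is a constant times a contraction on mode $*$ times $M_*^{1/2}$.

We have $1-\hat H_*=\sum_{k\ne*}\hat H_k$, and $\hat H_k\preceq\hat A_k^{1/2}\hat A_*^{-1/2}$, where the two sides commute. Therefore
$$\|\hat H_k\Delta_*Y\|^2\le C\|\hat A_k^{1/2}M_*^{1/2}Y\|^2\le C\varepsilon\|\hat A_k^{1/2}B_k^{1/2}Y\|^2+C\mu\|\hat A_k^{1/2}Y\|^2 .$$
Finally, $\hat A_k^{1/2}=\sqrt2\,F(A_k+\mu)^{1/2}$ for a contraction $F$ of rank $\rho_1d_k$. By (12), (13) and (16), the right side is at most $C(\varepsilon\Xi+\mu Dr)$. This proves (15) and the theorem. ∎

## C Proofs of Theorems 2–4

### C.1 Proof of Theorem 2

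Let $k$ attain $\delta$. Write $n=n_k$ and $\ell=\min(\ell_k,\lfloor n/16\rfloor)$, and let $J$ consist of $\ell$ indices in one block of mode $k$.

Choose a maximal set $\mathcal V$ of unit vectors in $\mathbb R^J$ with pairwise squared inner products at most $1/2$. The set $\{y:(y^Tv)^2>1/2\}$ has spherical measure at most $2e^{-\ell/4}$. Hence $|\mathcal V|\ge e^{\ell/4}/2$, and $\log(8|\mathcal V|)\ge\max(\ell/4,\log8)$.

Put $a=\sqrt{\ell/n}/20$. Consider the $8|\mathcal V|$ models in which
$$A_k=ja\,vv^T,\qquad 1\le j\le8,\quad v\in\mathcal V,$$
one other fixed mode has covariance $I$, and any remaining modes have covariance zero. All these models have the same smallest eigenvalues.

The fibers along mode $k$ are independent $\mathcal N(0,I+A_k)$ vectors. The Kullback–Leibler divergence of each model from the standard Gaussian law is
$$\tfrac n2\{ja-\log(1+ja)\}\le16na^2=\ell/25 .$$
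By Fano's inequality, any rule for identifying the model errs with average probability at least $1-\frac16-\frac13=\frac12$.

The oracle is $U_k^\circ=HX$ with $H=\frac{ja}{1+ja}vv^T$, and $0<R\le16na$. Since $ja\le1/10$, distinct models satisfy $\|H-H'\|_F\ge a/2$.

The smallest singular value of a standard Gaussian $\ell\times n$ matrix is at least $\sqrt n-\sqrt\ell-s$ with probability at least $1-e^{-s^2/2}$ (Davidson and Szarek, 2001). Thus, under each model, the rows $J$ of $X_{(k)}$ have smallest singular value at least $\sqrt n/2$ with probability at least $1-e^{-n/32}>3/4$. On that event the candidates $HX$ are $a\sqrt n/4$ apart.

Apply Fano's bound to the rule that selects the candidate nearest to $\hat U_k$. Under some model, with probability at least $1/4$,
$$L-R\ge\|\hat U_k-U_k^\circ\|^2\ge na^2/64\ge aR/1024 .$$
Since $a\ge c\sqrt{\min(\delta,1)}$, the theorem follows. ∎

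### C.2 Proof of Theorem 3

Let $a_j$ and $b_i$ be the eigenvalues of $A$ and $B$. By (3), $R\le2\sum_{i,j}\min(a_j,b_i)\le4n$.

Now draw $u$ and $v$ independently and uniformly from the sphere. We can write
$$X_0=\sqrt{n-1}\,zv^T+G_1/\sqrt n,\qquad W=\sqrt{n-1}\,uz'^T+G_2/\sqrt n,$$
with independent standard Gaussian $z,z',G_1,G_2$. Each of $zv^T$ and $uz'^T$ is a $\chi_n$ variable times the outer product of two independent uniform unit vectors. Hence $X_0$ and $W$ are independent and identically distributed under this prior, and both have posterior mean $X/2$. The Bayes risk is $\frac12\mathbb E\|X_0-W\|^2=n^2$. ∎

### C.3 Proof of Theorem 4

Fix $o$. Let $\bar B$ be the block diagonal part of $B$. Let $\bar U^\circ$, $\bar R$ and $\bar\Xi$ be defined by the formulas for $U^\circ$, $R$ and $\Xi$, with $\bar B$ in place of $B$.

**The algorithm approximates $\bar U^\circ$.** Let $O$ be the diagonal sign matrix that alternates from block to block. Only adjacent blocks are correlated, so $B+OBO=2\bar B$, and $B\preceq2\bar B$.

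We can therefore write $W=\bar B^{1/2}\bar Z_2$, where the columns of $\bar Z_2$ are independent Gaussian vectors whose covariance is at most $2I$ and has identity diagonal blocks. On the kernel of $\bar B$, we complete $\bar Z_2$ with independent noise.

The proof of (7) uses only that each $\xi_i$ is standard and that the joint covariance is at most $2I$. Also $\|\bar B\|_2\le\|B\|_2$. So Lemma 1 holds for $(A,\bar B)$, and with it the deterministic bound (14).

The means of $\bar\Xi$ and of $\sum_k\|\bar U_k^\circ-U_k\|^2$ depend on $B$ only through $\bar B$, so both equal $\bar R$. By (4), $\mathbb E\sum_k\|\bar U_k^\circ-U_k^\circ\|^2=\bar R-R$. Hence
$$\mathbb E[(L-R)1_{\mathcal B}\mid o]\le C\varepsilon\bar R+2(\bar R-R). \tag{17}$$

**The cost of cutting.** For $a>0$ let $\psi_a(M)=\operatorname{tr}M(a+M)^{-1}$. Then $R=2\sum_ja_j\psi_{a_j}(B)$, with the sum over the positive eigenvalues of $A$. On positive semidefinite matrices, $\psi_a$ is monotone. It is subadditive, because $(a+M+M')^{-1}\preceq(a+M)^{-1}$. By interlacing, it does not increase on passing to a principal submatrix.

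For $i\in3q\mathbb Z$, let $B^{(i)}$ keep the entries of $B$ with both indices in $(i-q,i+q]$, and set the others to zero. Every nonzero entry that crosses a cut at $i$ belongs to $B^{(i)}$. Adding $OB^{(i)}O$ cancels these entries and adds positive semidefinite diagonal blocks. Hence
$$\bar B\preceq B+\sum_{\text{cuts }i}OB^{(i)}O,\qquad \psi_a(\bar B)\le\psi_a(B)+\sum_{\text{cuts }i}\psi_a(B^{(i)}).$$

Distinct windows are more than $q$ apart, so together they form a block diagonal principal submatrix of $B$. This gives $\sum_{i\in3q\mathbb Z}\psi_a(B^{(i)})\le\psi_a(B)$. Each $i$ is a cut with probability $1/\nu$, so $\mathbb E\bar R\le(1+1/\nu)R$.

Averaging (17) gives the bound $C(\varepsilon+1/\nu)R\le C\alpha R$. This proves the first assertion and, by Markov's inequality, sufficiency in the second. Necessity follows from Theorem 2 with $\ell_1=m$ and $\ell_2=q$, since block diagonal matrices with consecutive blocks of size at most $q$ are banded. ∎

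## D Proof of lemmas

### D.1 Proof of Lemma 1

A *box* for mode $k$ is a set of fiber indices of the form $\mathcal I=\prod_{l\ne k}\mathcal I_l\times\{1,\dots,N\}$, with each $\mathcal I_l$ an interval. For a unit vector $y$, the variables $y^T\xi_i$, $i\in\mathcal I$, are jointly Gaussian with unit variances and covariance at most $2I$. They are in fact independent, but Section C.3 needs this weaker hypothesis.

Apply (6) on a $1/4$-net of the sphere. With probability at least $1-2\cdot9^{K\ell_k}e^{-s}$,
$$\Big\|\sum_{i\in\mathcal I}(\xi_i\xi_i^T-I)\Big\|_2\le8\big(\sqrt{|\mathcal I|s}+s\big).$$
There are at most $Kd^2$ triples $(k,J,\mathcal I)$ with $\mathcal I$ nonempty. Taking $s=C(\ell_k+t)$ and $C_0$ large proves (7) for all indicators of boxes, with probability at least $1-e^{-t}/2$.

Write each $f_l$ as $\int_0^11\{f_l>s\}\,ds$. This expresses an admissible weight as an average of indicators of boxes. Since $G$ is linear and $\phi$ is concave, (7) extends to all admissible weights.

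Finally, contract $X$ along mode $k$ with a top eigenvector of $A_k$. The result is a Gaussian vector in $\mathbb R^{n_k}$ with covariance at least $\|A_k\|_2I$. By (6),
$$\mathbb P(\|X\|^2<\|A_k\|_2)\le\mathbb P(\chi^2_{n_k}<1)\le e^{-n_k/16}.$$
As $n_k\ge C_0^2t$, these probabilities sum to at most $e^{-t}/2$. ∎

### D.2 Proof of Lemma 2

We take $\Gamma\ge6$. Until $\Gamma$ is fixed in Step 4, constants do not depend on it. The constant $c_0$ is chosen last.

**Step 1: resolvent weights.** Fix $k$ and any numbers $b_l>0$, $l\ne k$. Write $Q_l=(A_l+b_l)^{-1}$, $g_l=g_l(b_l)$ and $\pi=\prod_{l\ne k}p_l(b_l)$. We claim that
$$\frac{\Phi_k(\prod_{l\ne k}Q_l)}{\prod_{l\ne k}\langle Q_l\rangle}\in A_k+\sum_{l\ne k}g_l\pm K\mathcal E_k,\qquad \mathcal E_k:=\frac{\phi(\pi)}{\pi}A_k+\sum_{l\ne k}\frac{b_l}{\pi}\,\phi\Big(\frac{\pi g_l}{b_l}\Big). \tag{18}$$

Let $h^{(k)}=\prod_{l\ne k}b_lQ_l$, and $h^{(l)}=h^{(k)}A_l/b_l$ for $l\ne k$. Their means are $\pi_k=\pi$ and $\pi_l=\pi g_l/b_l$. For $y$ supported on a block, put $y_k=A_k^{1/2}y$, and $y_l=\sqrt{b_l}\,y$ for $l\ne k$. Denoting the $i$th fiber of $Z_l$ by $Z_{l,i}$, we have
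$$y^T\Phi_k(h^{(k)})y=\frac1{n_k}\sum_i\Big(\sum_{l=1}^K\sqrt{h_i^{(l)}}\;y_l^TZ_{l,i}\Big)^2 .$$

Each weight $(h^{(l)}h^{(l')})^{1/2}$ is admissible, since its factors have the forms $b/(a+b)$, $a/(a+b)$ and $\sqrt{ab}/(a+b)$. By the Cauchy–Schwarz inequality, its mean is at most $\sqrt{\pi_l\pi_{l'}}$, and $\phi(\sqrt{\pi_l\pi_{l'}})\le\sqrt{\phi(\pi_l)\phi(\pi_{l'})}$.

Expand the square and apply (7) to each term. The quadratic form differs from $\sum_l\pi_l\|y_l\|^2$ by at most
$$\Big(\sum_l\sqrt{\phi(\pi_l)}\,\|y_l\|\Big)^2\le K\sum_l\phi(\pi_l)\|y_l\|^2 .$$
Division by $\pi$ proves (18).

**Step 2: the invariant.** In a given round put
$$\gamma_k=\min_{l\ne k}\beta_l,\qquad \eta_k=\varepsilon\sqrt{\sigma/\gamma_k},\qquad \zeta_k=\varepsilon\sqrt{\sigma/\beta_k}.$$
We show by induction that at the start of every round, for every $k$,
$$\mu+\sum_{l\ne k}g_l(\beta_l)\le4\beta_k/\Gamma^2, \tag{19}$$
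$$S_k+\beta_k\in A_k+b_k\pm(\Gamma\eta_kA_k+\zeta_k\beta_k)\quad\text{for some }b_k\in[\beta_k,2\beta_k]. \tag{20}$$
Initially $g_l(\beta_l)\le\|A_l\|_2\le\varepsilon\beta_l$ and $\mu=K\varepsilon\beta_l$. So both statements hold, with $b_k=\beta_k$, if $\varepsilon\le1/(K\Gamma^2)$.

Assume (19) and (20), and use the notation of Step 1 with these $b_l$. Abbreviate $p_l=p_l(b_l)$. Then
$$g_l+\mu\le8\gamma_l/\Gamma^2,\qquad \max(\Gamma\eta_l,\Gamma\zeta_l)\le2\sqrt\varepsilon . \tag{21}$$
Define
$$v_l=\langle A_lP_l\rangle/\langle P_l\rangle,\qquad u_k=\sum_{l\ne k}v_l .$$
By (20) and (21), $P_l$ lies between $(1\pm2\sqrt\varepsilon)^{-1}Q_l$. Hence $g_l/2\le v_l\le2g_l$.

**Step 3: one round reduces the error.** We claim that
$$S_k^+\in A_k+u_k\pm\frac C\Gamma(\Gamma\eta_kA_k+\zeta_k\beta_k). \tag{22}$$

By (20), both $P_l$ and $Q_l$ lie between
$$\underline P_l=\{(1+\Gamma\eta_l)A_l+(1+\zeta_l)b_l\}^{-1}\quad\text{and}\quad\overline P_l=\{(1-\Gamma\eta_l)A_l+(1-\zeta_l)b_l\}^{-1}.$$
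These are multiples of resolvents $(A_l+b')^{-1}$ with $b'/b_l\in[1/2,2]$, and
$$\overline P_l-\underline P_l\preceq C(\Gamma\eta_lA_l+\zeta_lb_l)Q_l^2 .$$

We have $b_lQ_l+A_lQ_l=I$. Concavity of $x(1-x)$ gives $b_l\langle A_lQ_l^2\rangle\le p_l(1-p_l)$. It follows that
$$\frac{\langle\overline P_l-\underline P_l\rangle}{\langle Q_l\rangle}\le C\{(1-p_l)\Gamma\eta_l+\zeta_l\}\le C\zeta_l, \tag{23}$$
$$\frac{\langle A_l(\overline P_l-\underline P_l)\rangle}{\langle Q_l\rangle}\le Cg_l(\Gamma\eta_l+p_l\zeta_l)\le C\varepsilon\sqrt{\sigma g_l}. \tag{24}$$
The final inequalities use (21), together with $1-p_l\le\sqrt{g_l/b_l}$ and $g_lp_l\le\sqrt{g_lb_l}$.

Let $P_l'$ stand for $\underline P_l$ throughout, or for $\overline P_l$ throughout. Put $\omega_l=\langle P_l'\rangle/\langle P_l\rangle$ and $\omega=\prod_{l\ne k}\omega_l$. Since $\Phi_k$ preserves order, $S_k^+$ lies between the two corresponding values of
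$$\frac{\Phi_k(\prod_{l\ne k}P_l')}{\prod_{l\ne k}\langle P_l\rangle}\in\omega A_k+\sum_{l\ne k}\frac{\omega}{\omega_l}\,\frac{\langle A_lP_l'\rangle}{\langle P_l\rangle}\pm C\mathcal E_k, \tag{25}$$
where we applied (18) at the points $b'$.

By (23), $|\omega_l-1|\le C\zeta_l\le C\eta_k$ for $l\ne k$, so $|\omega-1|\le C\eta_k$. By (23) and (24), the $l$th scalar term in (25) differs from $v_l$ by at most
$$C\varepsilon\sqrt{\sigma g_l}+Cg_l\sum_{l'\ne k,l}\zeta_{l'}\le C\varepsilon\sqrt{\sigma g_l}\le C\zeta_k\beta_k/\Gamma .$$
Here we used $g_l\le\beta_{l'}$ and $g_l\le8\beta_k/\Gamma^2$.

It remains to bound $\mathcal E_k$. Choose $j\ne k$ with $\beta_j=\gamma_k$. For $l\ne j,k$, (21) gives $g_l\le\beta_j\le b_l$, so $p_l\ge1/2$. Thus
$$1/\pi\le C(1+g_j/\beta_j)\le C\sigma/\gamma_k,$$
and $\phi(\pi)/\pi\le C\eta_k$.

We also have
$$b_l(g_l+\mu)/\pi\le C\sigma\beta_k/\Gamma^2\quad\text{for all }l\ne k .$$
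For $l=j$, this follows from $b_j/\pi\le C\sigma$ and (21). For $l\ne j$, use $b_l\le2\sigma$ and $g_l+\mu\le\beta_j$, which gives $(g_l+\mu)/\pi\le C(g_l+\mu+g_j)\le C\beta_k/\Gamma^2$. Consequently,
$$\frac{b_l}\pi\,\phi\Big(\frac{\pi g_l}{b_l}\Big)=\varepsilon\sqrt{\frac{b_lg_l}\pi}+\frac{\varepsilon b_l\mu}{\pi\sigma}\le\frac{C\zeta_k\beta_k}\Gamma .$$
This proves (22).

**Step 4: closing the induction.** We have $\zeta_k\beta_k\le\mu$, $\lambda_{\min}(A_k)\le g_k$ and $\eta_kg_k\le8\mu/\Gamma^2$. Hence (22) gives
$$|\lambda_{\min}(S_k^+)-\lambda_{\min}(A_k)-u_k|\le\frac{C\mu}\Gamma,\qquad \Big|\frac{\langle S_1^+P_1\rangle}{\langle P_1\rangle}-\sum_lv_l\Big|\le\frac{C\mu}\Gamma .$$
Since $\sum_ku_k=(K-1)\sum_lv_l$, we get $|\hat u_k-u_k|\le C\mu/\Gamma$ for all $k$. Now fix $\Gamma$ so large that
$$|\hat u_k-u_k|\le\mu/2,\qquad S_k^+\in A_k+u_k\pm\tfrac14(\Gamma\eta_kA_k+\zeta_k\beta_k). \tag{26}$$

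Let $\beta_k^+$ be the ridges after halving. Each of $\eta_k$ and $\zeta_k\beta_k$ falls by a factor of at most two. Also $0\le u_k\le16\beta_k/\Gamma^2\le\beta_k^+$. So (20) holds in the next round, with $b_k=\beta_k^++u_k$.

If $\beta_k$ is not halved, (19) persists because its left side does not increase. If $\beta_k$ is halved, the left side is at most
$$\mu+2u_k\le2(\hat u_k+\mu)\le2\beta_k/\Gamma^2=4\beta_k^+/\Gamma^2 .$$
This completes the induction.

By (19), $\sigma\ge\sum_lg_l(\beta_l)\ge\lambda_{\min}(\Sigma)$ and $\beta_k\ge\varepsilon\lambda_{\min}(\Sigma)$ in every round. By (7) with $h=1$, $\|X\|^2\le CD\|\Sigma\|_2$. Every round except the last halves some $\beta_k$, and $\varepsilon^2\ge1/D$. The bound on the number of rounds follows.

**Step 5: the last round.** Constants may now depend on $\Gamma$. No ridge is halved in the last round, so (26) gives
$$\beta_k\le C(u_k+\mu)\quad\text{for all }k. \tag{27}$$
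Summing over $k$, and taking $\varepsilon$ small, we get $\max_lv_l\ge c\sigma$. Since $u_k=\sum_lv_l-v_k$, the choice of $*$ gives $v_*\ge\max_lv_l-\mu$. Therefore
$$g_*(\beta_*)\ge c\sigma. \tag{28}$$
By (19), $\beta_k\ge c\sigma$ for all $k\ne*$, so $\eta_*\le C\varepsilon$. Together with (21) and (26), this proves (8).

For $k\ne*$ we have $g_k(\sigma)\le(\sigma/\beta_k)g_k(\beta_k)\le C\sigma$. Hence
$$v_k\le4g_k(\sigma)\le C\sigma(1-p_k(\sigma)).$$
Since $r=\sum_{k\ne*}(1-p_k(\sigma))$, (27) yields $\beta_*\le C\sigma(r+\varepsilon)$. By (28),
$$p_*(b)\le(b+\beta_*)\langle(A_*+\beta_*)^{-1}\rangle=\frac{b+\beta_*}{\beta_*+g_*(\beta_*)}\le C(b/\sigma+r+\varepsilon),$$
which is (9).

Finally, by (3), $R\ge D\sum_{k\ne*}\langle A_k(\Sigma-A_k)\Sigma^{-1}\rangle$. For scalars $a\ge0$ and $b\ge a_*\ge0$ with $a+b>0$,
$$\frac{ab}{a+b}\ge\sigma\,\frac a{a+\sigma}\,\frac{a_*}{a_*+\sigma}.$$
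Averages over distinct modes factor, so $R\ge D\sigma r(1-p_*(\sigma))$. By (28) and the monotonicity of $g_*$, we have $1-p_*(\sigma)\ge c$. Multiplying by $\varepsilon$ gives (10). ∎

### D.3 Proof of Lemma 3

Let $H=A_k(\Sigma+\mu)^{-1}$. We first show that
$$\|H^{1/2}Z_l\|^2\le CDr\quad\text{for all }l. \tag{29}$$
On a slice where $A_k$ has eigenvalue $a$,
$$H\preceq\frac a{a+\mu}\cdot(a+\mu)(A_*+a+\mu)^{-1}.$$
The second factor is an admissible weight. By (9), its mean satisfies
$$p_*(a+\mu)\le C\Big(\frac a{a+\sigma}+r+\varepsilon\Big).$$
Apply (7) to the corresponding diagonal entry of $G$, and sum over slices. With $f=\langle A_k(A_k+\mu)^{-1}\rangle$, we get
$$\|H^{1/2}Z_l\|^2\le CD\{r+f(r+\varepsilon)\}.$$
Since $f\le\min(1,r/\varepsilon)$, (29) follows.

Now
$$A_k^{1/2}Y=\sum_l\frac{(A_kA_l)^{1/2}}{\Sigma+\mu}Z_l,\qquad U_k^\circ-A_kY=\sum_l\frac{\mu A_kA_l^{1/2}}{\Sigma(\Sigma+\mu)}Z_l .$$
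The diagonal coefficients are at most $H^{1/2}$ in the first sum and $(\mu H)^{1/2}$ in the second. This proves (11). It also gives
$$\|(A_kB_k)^{1/2}Y\|^2\le\Xi+\mu\|A_k^{1/2}Y\|^2\le\Xi+C\mu Dr. \tag{30}$$

Next write $Y=Y_0+Y_1$, where $Y_0=B_k^{-1}\sum_{l\ne k}A_l^{1/2}Z_l$. Then
$$B_k^{1/2}Y_1=\{H(1-H)\}^{1/2}Z_k-H\sum_{l\ne k}(A_lB_k^{-1})^{1/2}Z_l .$$
By (29), $\mu\|Y_1\|^2\le\|B_k^{1/2}Y_1\|^2\le CDr$.

The coefficients in $Y_0$ act on modes other than $k$, so they commute with $F$. Since $F$ is block diagonal, (7) gives, for every admissible $h$,
$$\|Fh^{1/2}Z_l\|^2\le2n_k\|F\|_F^2(\langle h\rangle+\varepsilon^2)\le2\rho D(\langle h\rangle+\varepsilon^2).$$
Use $h=1$ for $B_k^{1/2}Y_0$. For $\sqrt\mu\,Y_0$, use $h=\mu(A_*+\mu)^{-1}$, whose mean is at most $C(r+\varepsilon)$ by (9). We obtain
$$\|FB_k^{1/2}Y\|^2\le CD(r+\rho),\qquad \mu\|FY\|^2\le CD\{r+\rho(r+\varepsilon)\}. \tag{31}$$

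Finally,
$$(sA_k+\mu)^{1/2}=F_1\sqrt s\,A_k^{1/2}+F_2\sqrt\mu,$$
where $F_1=\{sA_k/(sA_k+\mu)\}^{1/2}$ and $F_2=\{\mu/(sA_k+\mu)\}^{1/2}$ are diagonal contractions. Bound the first summand by (11) or (30), and the second by (31) applied to $FF_2$. This proves (12) and (13). ∎
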